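# Exact Best-Subset Fault Diagnosis under Decaying Correlation: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fault diagnosis by the extended Bayesian information criterion (EBIC) asks for the best of $2^d$ subsets of parameters. This search is usually replaced by a LASSO path. We determine when the search itself can be carried out. Suppose that the estimated shift has Gaussian sampling error, that the penalty is of order $\log d$, and that the information matrix has bounded condition number and entries of size $O(|i-j|^{-\alpha})$. Nothing is assumed about the number, positions or sizes of the faults. If $\alpha>3/2$, the exact minimizer can be found in quasi-polynomial time with probability at least $1-1/d$. If $\alpha<3/2$, the same task is NP-hard under randomized reductions. If $\alpha>2$, a pruned $T^2$ decomposition is always exact and has expected cost $d^{3+o(1)}$, nearly that of one least-squares fit. For banded covariance matrices, which arise in fully measured multistage processes, its expected cost is $d(\log d)^{O(1)}$, although the problem is NP-hard for worst-case data.

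**Keywords:** Best Subset Selection; EBIC; Fault Isolation; Multistage Process; Smoothed Analysis; $T^2$ Decomposition

## 1 Introduction

After a multivariate control chart signals, the engineer needs to know which parameters have changed. Decompositions of Hotelling's $T^2$ (Mason et al. 1995) and step-down tests (Sullivan et al. 2007) use the correlation among the parameters, but they examine exponentially many subsets. Zou, Jiang and Tsung (2011) reduced diagnosis to minimizing a two-sample version of the EBIC of Chen and Chen (2008). Because the minimization appeared unaffordable, they restricted it to the adaptive LASSO path, and they proved consistency in fixed dimension. The restriction can be costly, as Section 4.2 shows. This paper asks when it is necessary.

Subset selection is hard in the worst case (Natarajan 1995; Foster et al. 2015). Exact polynomial algorithms exist for tridiagonal and tree-structured matrices (Das and Kempe 2008; Liu et al. 2023; Bhathena et al. 2024). For banded matrices there are approximation schemes (Das and Kempe 2008; Gómez et al. 2024); see also Bienstock and Chen (2024). Bhathena et al. (2026) give an exact method for bounded treewidth whose cost depends on a margin parameter of the data. Statistical guarantees restrict the signal instead. For example, Zhu et al. (2020) require it to be sparse and strong, and Chandrasekaran et al. (2025) bound prediction error when its support is random.

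We use only the sampling error that every estimated shift already contains. For well-conditioned information matrices, we show that this error makes exact minimization possible in quasi-polynomial time, for every configuration of faults, when the entries decay with an exponent above $3/2$. Below that exponent the problem stays NP-hard despite the error. For exponents above $2$ we give a much faster deterministic procedure. To our knowledge, no exact subexponential algorithm was known for any of these classes of matrices without further conditions on the data or the signal.

Several ideas come from elsewhere. The viewpoint is that of smoothed analysis (Spielman and Teng 2004). Our deterministic procedure uses dominance lists in the manner of Nemhauser and Ullmann (1969), which Beier and Vöcking (2004) and Röglin and Teng (2009) analyzed for random linear objectives. Our randomized procedure is a zero-temperature relative of the proximal sampler (Lee et al. 2021), and measuring an interaction by a Gaussian width follows Eldan (2018). The exponent $3/2$ is known in physics as the boundary for long-range order in random-field Ising chains (Imry and Ma 1975; Aizenman and Wehr 1990; Cassandro et al. 2009). Our hardness proof borrows the hierarchical model of Dyson (1969) and the coarse graining of Fisher et al. (1984). The new finding is that this exponent is also the boundary for exact computation, with interactions of arbitrary sign.

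Section 2 sets up the problem. Section 3 gives the procedures and main theorems. Section 4 treats multistage processes and the LASSO path, and Section 5 concludes. All proofs are in the Appendices.

## 2 EBIC for Fault Diagnosis

### 2.1 The criterion

Take samples of sizes $n_1$ and $n_2$ before and after a known change point, and put $n=n_1n_2/(n_1+n_2)$. Let $y\in\mathbb R^d$ be the difference of the two parameter estimates, $\Sigma$ its working covariance matrix, and $\Lambda=\Sigma^{-1}$. The criterion of Zou et al. (2011) is

$$\mathrm{EBIC}_s=\min_{\operatorname{supp}\beta\subseteq s}(y-\beta)^T\Lambda(y-\beta)+\lambda|s|,\qquad s\subseteq\{1,\dots,d\},\tag{1}$$

with $\lambda=\log n+2\log d$. We allow any $\lambda\ge1$. If $y$ is a least-squares estimate and $\Lambda$ the Gram matrix, (1) is $\ell_0$-penalized regression.

Write $I=s^c$ and $T^2(I)=y_I^T\Sigma_{II}^{-1}y_I$. Carrying out the inner minimization gives

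$$\mathrm{EBIC}_s=f(I)+\lambda d,\qquad f(I)=T^2(I)-\lambda|I|.$$

### 2.2 Assumptions

Multiplying $y$ by $c$ and $\Lambda$ by $c^{-2}$ leaves (1) unchanged. We use this to fix the units.

**Assumption 1.** The eigenvalues of $\Lambda$ lie in $[1/K,1]$, and $|\Lambda_{ij}|\le K(1+|i-j|)^{-\alpha}$.

**Assumption 2.** $y=y_0+z$, where $z\sim N(0,\mathbf I)$ and $y_0$ is an arbitrary vector independent of $z$.

Under Assumption 1, the model $y\sim N(\delta,\Sigma)$ satisfies Assumption 2 for every shift $\delta$. The working covariance need not be the true one. It may also be estimated independently of $y$, provided the estimate satisfies Assumption 1.

An *operation* is a real arithmetic operation, comparison, square root or standard normal draw. The letter $C$ denotes constants that depend only on $\alpha$, $K$ and, where relevant, the bandwidth. The procedures may use these constants.

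## 3 Exact Diagnosis Procedures

### 3.1 The threshold

**Theorem 1.** *Let Assumptions 1–2 hold with $\alpha>3/2$. A randomized procedure using at most $\exp\{C(\lambda+\log d)^{11}\}$ operations returns the exact minimizer of (1) with probability at least $1-1/d$.*

**Theorem 2.** *Let $0<\alpha<3/2$ and $K=4$, and let the penalty satisfy $\lambda\ge\log d$. Suppose a procedure returns a minimizer of (1) with probability at least $2/3$ whenever $\Lambda$ satisfies Assumption 1 and $y\sim N(\delta,\Sigma)$, for every $\delta$. Then one call with $d=N^{O(1)}$, and $N^{O(1)}$ further operations, find a cut within a factor $1-o(1)$ of the maximum in any cubic graph on $N$ vertices, with probability at least $2/3-o(1)$.*

Approximating maximum cut in cubic graphs within some fixed factor below one is NP-hard (Alimonti and Kann 2000). So, when $n$ is polynomial in $d$, the exponent $3/2$ is the threshold for quasi-polynomial EBIC minimization, unless NP has randomized quasi-polynomial algorithms in our model of computation.

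The procedure behind Theorem 1 splits the parameters into two halves. Given a matrix $A$, we choose $M\succeq0$ so that $A'=A+M$ is block diagonal. Adding a proximal term $(\beta-\beta_0)^TM(\beta-\beta_0)$ to the objective then separates it into two smaller problems. The cost of undoing this change is governed by the sum of the Euclidean norms of the rows of $M$. Interactions at distance about $q$ contribute $q^{3/2-\alpha}$ to that sum, which explains the threshold. Appendix C specifies $M$, the temperatures $\theta_t$, and the integers $L$ and $N_0$.

**Annealed splitting procedure** (input $A,y$; initially $A=\Lambda$):

1. In dimension one, return $y$ if $Ay^2>\lambda$, and $0$ otherwise.
2. In higher dimension, set $\beta_0=y$. For $t=1,\dots,L$, draw $\xi_t\sim N(0,\theta_tM)$ and form $y'_t=A'^{-1}(Ay+M\beta_{t-1}+\xi_t)$. Apply the procedure to each half of $(A',y'_t)$, and join the two outputs to obtain $\beta_t$.
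3. Run Step 2 independently $N_0$ times. Return the $\beta_L$ with the smallest value of $(y-\beta)^TA(y-\beta)+\lambda\|\beta\|_0$.

The diagnosis is the support of the final output.

### 3.2 A pruned $T^2$ decomposition

Faster decay permits a simpler method. Let $Q_I$ be $\Sigma_{II}^{-1}$ padded with zeros, and define

$$e^I=y-\Sigma Q_Iy,\qquad \Sigma^I=\Sigma-\Sigma Q_I\Sigma.$$

These are the regression-adjusted variables and the conditional covariance matrix given $I$. Appendix A shows that $|\Sigma^I_{ij}|\le\gamma_{ij}$ for all $I$. Here $\gamma_{ij}=C(1+|i-j|)^{-\alpha}$ if $\alpha>1$, and $\gamma_{ij}=C\rho^{|i-j|}$ with $0<\rho<1$ if $\Sigma$ is banded. Put

$$G=\sum_{j\in\mathbb Z}\gamma_{ij},\qquad \tau_{jk}=3G^4\lambda\sum_{i=k+1}^\infty\gamma_{ij}.$$

At step $k$, say that $I'$ *dominates* $I$ if

$$f(I')+\sum_{j\in I\triangle I'}\tau_{jk}<f(I).\tag{2}$$

**Pruned decomposition procedure:**

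1. Start with the list $\{\emptyset\}$.
2. For $k=1,\dots,d$: if $|y_k|\le G\sqrt\lambda$, add $I\cup\{k\}$ for each listed $I$. Then delete every set dominated by another listed set.
3. Return the complement of the listed set with the smallest $f$.

**Theorem 3.** *In each case below, this procedure returns an exact minimizer of (1) for every $y$. Under Assumption 2, its expected number of operations is at most*

*(i) $Cd^3\exp\{C\lambda^{1/(2\alpha-2)}\}$, if Assumption 1 holds with $\alpha>2$;*

*(ii) $Cd(2\lambda)^C$, if the eigenvalues of $\Lambda$ lie in $[1/K,1]$ and $\Sigma$ has fixed bandwidth.*

For $\lambda=O(\log d)$, these bounds are $d^{3+o(1)}$ and $d(\log d)^{O(1)}$.

## 4 Examples

### 4.1 Diagnosis in multistage processes

Consider the state-space model of Jin and Shi (1999), as used by Zou et al. (2011), with states of fixed dimension $m$:

$$x_k=A_kx_{k-1}+w_k+\delta_k,\qquad o_k=C_kx_k+v_k.$$

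The measurements are the $o_k$, the noises are independent and Gaussian, and $\delta_k$ is present only after the change. Absorb $x_0$ into $w_1$. Assume that each $C_k$ is invertible, and that $A_k$, $C_k^{-1}$, $\operatorname{Cov}(v_k)$, $\operatorname{Cov}(w_k)$ and $\operatorname{Cov}(w_k)^{-1}$ have bounded norms. The dynamics need not be stable.

Let $\Delta_k$ be the difference of the two sample means of $o_k$. The estimated shift is $C_k^{-1}\Delta_k-A_kC_{k-1}^{-1}\Delta_{k-1}$, with the second term absent for $k=1$. Its covariance is $n^{-1}$ times that of the sequence

$$w_k+C_k^{-1}v_k-A_kC_{k-1}^{-1}v_{k-1}.$$

This matrix is block tridiagonal with bounded condition number. When it is used as $\Sigma$, Theorem 3(ii) applies to every pattern of faults.

For $m=1$, $T^2(I)$ is a sum over runs of consecutive indices, so ordinary dynamic programming suffices. For $m=2$ the sampling error is essential.

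**Proposition 1.** *For worst-case $y$, minimizing (1) is NP-hard even when $\Sigma_{ij}=0$ for $|i-j|>2$ and $\Sigma$ has condition number at most $16$. Such matrices arise from the above model with $m=2$.*

### 4.2 What the LASSO path loses

The adaptive LASSO replaces $\lambda\|\beta\|_0$ by $\theta\sum_j|\beta_j|/|y_j|^r$. Even for block-diagonal matrices, it can fail on faults that are any fixed multiple larger than those exact EBIC needs.

**Proposition 2.** *Fix $B\ge3$ and $r>0$, and let $\lambda=3\log d$. There is a positive definite $3\times3$ matrix $\Lambda_0$ with unit diagonal for which the following holds. Let $\Lambda$ consist of $d/3$ diagonal blocks $\Lambda_0$, let $\delta=(B\sqrt\lambda,0,0)$ in each block, and let $y\sim N(\delta,\Lambda^{-1})$. With probability tending to one, the minimizer of (1) is the true fault set, while no point on the adaptive LASSO path has that support.*

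## 5 Concluding Remarks

For well-conditioned problems with Gaussian sampling error, the rate of correlation decay decides whether exact diagnosis is possible in quasi-polynomial time for all faults. The case $\alpha=3/2$ remains open, as does polynomial time for $3/2<\alpha\le2$.

The constants are large, and we make no claim about practical running times. Theorem 1 in particular serves to locate the threshold. We have also taken the change point as known. Finally, an unstructured sample covariance matrix will not generally satisfy Assumption 1 in high dimension, so a model-based or banded estimate is needed.

## Appendices

Notation introduced in Appendices C–F is local to each appendix.

### Appendix A: Preliminaries

We use two published results.

* **Jaffard (1990).** If a matrix is invertible on $\ell^2(\mathbb Z)$ and has entries $O((1+|i-j|)^{-a})$ with $a>1$, then its inverse has entries of the same order.
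* **Demko et al. (1984).** The inverse of a positive definite banded matrix has entries at most $C\rho^{|i-j|}$, where $C$ and $\rho<1$ depend only on the bandwidth and spectral bounds.

Jaffard's constant is uniform over finite symmetric matrices with a common entry bound and a common positive lower eigenvalue bound. Otherwise a direct sum of counterexamples would contradict the theorem.

Apply Jaff'ard's result to $\Lambda$, and then to $\Sigma_{II}$ completed by an identity matrix on $I^c$. This bounds $\Sigma$ and $Q_I$. Products preserve the decay, which gives $|\Sigma^I_{ij}|\le\gamma_{ij}$. The banded case follows in the same way from Demko et al.

For $j\notin I$ we have $\Sigma^I_{jj}\ge1/\Lambda_{jj}\ge1$, and Gaussian elimination gives

$$T^2(I\cup j)=T^2(I)+\frac{(e_j^I)^2}{\Sigma^I_{jj}},\qquad e_i^{I\cup j}=e_i^I-\frac{\Sigma^I_{ij}}{\Sigma^I_{jj}}e_j^I.\tag{A.1}$$

The coefficient of $y_i$ in $e_j^I$ is therefore at most $\gamma_{ij}$ in modulus. Hence

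$$|e^I_j|\le G\max_{i\in I\cup j}|y_i|.\tag{A.2}$$

Let $H(y)=f(I')-f(I)$, evaluated at $y$. The definitions give

$$e^I(y+\Sigma u)=e^I(y)+\Sigma^Iu,\qquad H(y+\Sigma u)-H(y)=2u^T(e^I-e^{I'})\big(y+\tfrac12\Sigma u\big).\tag{A.3}$$

Finally, let $A\succ0$, and let $\beta$ minimize $(y-\beta)^TA(y-\beta)+\lambda\|\beta\|_0$. Optimality in coordinate $i$ gives $[A(y-\beta)]_i^2\le\lambda A_{ii}$. Thus

$$\|y-\beta\|_\infty\le\|A^{-1}\|_{\infty\to\infty}\big(\lambda\max_iA_{ii}\big)^{1/2}.\tag{A.4}$$

### Appendix B: Counting nearly optimal subsets

Fix an index set $Y_0$ and positive numbers $\tau_j$ for $j\in Y_0$. Define

$$P=\Big\{j:\tau_j>\frac{\sqrt\lambda}{32G}\Big\},\quad t_j=\frac{8\tau_j}{\sqrt\lambda}1_{\{j\notin P\}},\quad b_i=\sum_{j\in Y_0}\gamma_{ij}t_j,\quad \omega(\tau)=\sum_{j\in Y_0}\min\Big(1,\frac{\tau_j}{\sqrt\lambda}\Big).$$

Then

$$b_i\le1/4,\qquad |P|\le32G\omega(\tau),\qquad \sum_ib_i\le8G\omega(\tau).\tag{B.1}$$

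Fix $Y\subseteq Y_0$, and restrict $y$, $t$ and $\Sigma$ to $Y$. Formulas (A.1)–(A.3) remain valid. Write $\tau(D)=\sum_{j\in D}\tau_j$. Call $I\subseteq Y$ *$\tau$-stable* at $y$ if

$$f(I')+\tau(I\triangle I')\ge f(I)\quad\text{for all }I'\subseteq Y.$$

Let $N_\tau(y)$ be the number of stable sets, and let $\circ$ denote the coordinatewise product.

**Lemma 1.** *Let $g,g'\ge0$ be measurable, with $g(y)\le g'(y+\Sigma(t\circ\sigma))$ for all $y$ and all $\sigma\in\{-1,0,1\}^Y$. Then $\int N_\tau g\le2^{|P|}\int g'$.*

*Proof.* Let $I$ be stable and $j\in Y\setminus(P\cup I)$. Comparison with $I\cup j$ gives $(e_j^I)^2\ge\lambda-\tau_j\ge\lambda/4$.

Fix $J\subseteq P\cap Y$. For a sign vector $\sigma$ vanishing on $P$, put $I=J\cup\{j\in Y\setminus P:\sigma_j=0\}$. Let $E_\sigma$ be the set of $y$ at which $I$ is stable and $\operatorname{sgn}e_j^I=\sigma_j$ outside $P$. We claim that the translates $E_\sigma+\Sigma(t\circ\sigma)$ are disjoint.

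Suppose not. Then there are $\sigma\ne\sigma'$, $y\in E_\sigma$ and $y'\in E_{\sigma'}$ with $y'=y+\Sigma u$, where $u=t\circ(\sigma-\sigma')$. Let $I,I'$ be the corresponding sets, and let $D=\{j:\sigma_j\ne\sigma'_j\}\supseteq I\triangle I'$. Stability gives

$$H(y')-H(y)\le2\tau(D).$$

By (A.3) and (B.1), moving from $y$ to the midpoint of $y$ and $y'$ changes each $e^I_j$ by at most $1/4$. So at the midpoint, for $j\notin P$, $e_j^I$ is zero if $\sigma_j=0$. Otherwise it has sign $\sigma_j$ and modulus at least $\sqrt\lambda/4$. The same holds for $I'$ and $\sigma'$. Hence (A.3) gives

$$H(y')-H(y)\ge2\sum_{j\in D}t_j\sqrt\lambda/4=4\tau(D),$$

a contradiction. Translating each $E_\sigma$ now shows that $\sum_\sigma\int_{E_\sigma}g\le\int g'$. Sum over $J$. $\square$

For a function $p\ge0$, write $p^b(y)=\sup_{|v_i|\le b_i}p(y+v)$. In one dimension, a unimodal $p$ satisfies

$$\int p^b=\int p+2b\sup p.\tag{B.2}$$

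Take $Y=Y_0=\{1,\dots,d\}$ and $\tau_j=\varepsilon:=1/(32Gd^2)$, so that $P$ is empty. Condition on $y_0$, let $p$ be the density of $y$, and apply Lemma 1 with $g=p$ and $g'=p^b$. This gives $EN_\tau\le\prod_i(1+b_i)\le e^{1/(4d)}$. Every set within $\varepsilon$ of the minimum is stable, so

$$\Pr(\text{two subsets have EBIC within }\varepsilon\text{ of the minimum})\le\frac1{2d}.\tag{B.3}$$

### Appendix C: Proof of Theorem 1

By appending independent standard normal coordinates, we may assume that $d\ge2$ is a power of two.

**Step 1: the matrices.** Let $B$ be a dyadic interval of indices. For $q=2,4,\dots,|B|$, let $U_{B,q}$ consist of the $q$ central indices of $B$, and put $U_{B,1}=\emptyset$. Let $J_{B,q}$ retain those entries $\Lambda_{ij}$ for which $i$ and $j$ lie in opposite halves of $B$, both lie in $U_{B,q}$, and they do not both lie in $U_{B,q/2}$.

Such pairs have $|i-j|>q/4$, so the rows of $J_{B,q}$ have Euclidean norm at most $Cq^{1/2-\alpha}$. The matrix $S_{B,q}=(J_{B,q}^2)^{1/2}$ has the same row norms and satisfies $S_{B,q}\succeq J_{B,q}$. It consists of two diagonal blocks on dyadic intervals of length $q/2$. For computation, an upper approximation with the same blocks and error at most $d^{-\alpha}$ in operator norm serves equally well. For fixed $q$, each index lies in at most two of the sets $U_{B,q}$.

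Let $\Pi_\ell$ retain the diagonal blocks on dyadic intervals of length $\ell$, and set

$$A^{(\ell)}=\Pi_\ell\Lambda+\sum_{|B|>\ell}\sum_q\max\Big(1,\frac q{2\ell}\Big)\Pi_\ell S_{B,q}.$$

Then $A^{(d)}=\Lambda$ and $A^{(\ell)}\succeq\mathbf I/K$. Moreover,

$$A^{(\ell/2)}-A^{(\ell)}=\sum_{|B|=\ell}\sum_q(S_{B,q}-J_{B,q})+\sum_{|B|>\ell}\sum_{q\ge2\ell}\frac q{2\ell}\big(2\Pi_{\ell/2}-\Pi_\ell\big)S_{B,q}.$$

Each matrix $(2\Pi_{\ell/2}-\Pi_\ell)S_{B,q}$ is $\Pi_\ell S_{B,q}$ conjugated by a diagonal sign matrix. So the difference is positive semidefinite.

On a dyadic interval of length $\ell$, let $A$ and $A'$ be the restrictions of $A^{(\ell)}$ and $A^{(\ell/2)}$, and put $M=A'-A$. The last display gives

$$\sum_i\|M_{i\cdot}\|\le C\sum_{q=2,4,\dots}q^{3/2-\alpha}\le C.\tag{C.1}$$

Consequently $\|M\|\le\operatorname{tr}M\le C$, and $\det A'/\det A\le e^{K\operatorname{tr}M}\le e^C$.

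The entries of $A^{(\ell)}$ are at most $C(1+|i-j|)^{1/2-\alpha}$. Indeed, a scale $q\le\ell$ contributes $Cq^{1/2-\alpha}$, and only if $|i-j|<q$. The larger scales together contribute $C\ell^{1/2-\alpha}$, and only if $|i-j|<\ell$. Since $\alpha-1/2>1$, Jaffard's theorem and (A.4) show that every exact minimizer, at every level, satisfies

$$\|y-\beta\|_\infty\le R:=C\sqrt\lambda.\tag{C.2}$$

**Step 2: a class of input distributions.** For a sum of segments $\mathcal K=\sum_i[-v_i,v_i]$, write $|\mathcal K|=\sum_i\|v_i\|$ and $p^{\mathcal K}(y)=\sup_{v\in\mathcal K}p(y+v)$. Call a distribution *$k$-regular* if it has a density bounded by a lower semicontinuous function $p$ such that

$$\int p^{\mathcal K}\le e^{k+|\mathcal K|}\quad\text{for every such }\mathcal K.$$

Taking a marginal or adding an independent vector preserves $k$-regularity, because a supremum of integrals is at most the integral of the supremum.

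The standard normal distribution is $0$-regular. This is a case of an inequality of McMullen (1991), and it has a short direct proof. On any line, the function $g=\exp\{-\operatorname{dist}(\cdot,\mathcal K)^2/2\}$ is unimodal. Its integral along the line is at least $\sqrt{2\pi}$ times its maximum there, since the exponent has a 1-Lipschitz gradient. By (B.2), adding a segment $[-v,v]$ to $\mathcal K$ multiplies $\int g$ by at most $1+\|v\|$. Thus Assumption 2 gives a $0$-regular input.

**Step 3: two integral bounds.** Fix a block, and write

$$F(\beta)=(y-\beta)^TA(y-\beta)+\lambda\|\beta\|_0,\qquad \Phi_u(\beta)=F(\beta)+\|M^{1/2}\beta-u\|^2.$$

Let $\beta^*=\beta^*(y)$ minimize $F$, with ties broken by a fixed ordering of supports. Minimizing $\Phi_u$ is the problem with matrix $A'$ and data $y'=A'^{-1}(Ay+M^{1/2}u)$. For $\theta>0$ and $u=M^{1/2}\beta^*+\sqrt\theta z$, define

$$D_\theta(y,z)=\theta^{-1}\{\Phi_u(\beta^*)-\min\Phi_u\}\ge0.$$

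**Lemma 2.** *Let $y$ be $k$-regular, and let $z$ be an independent standard normal vector. For every $\theta>0$, the vector $y'$ is $(k+C\sqrt\lambda)$-regular, and $Ee^{D_\theta/2}\le e^{k+C\sqrt\lambda}$.*

*Proof.* Apart from an independent Gaussian term, $y'$ equals

$$\Psi(y)=A'^{-1}(Ay+M\beta^*)=y-A'^{-1}M(y-\beta^*).$$

This map is injective. Adding the optimality inequalities at two inputs gives $(\beta_1^*-\beta_2^*)^TA(y_1-y_2)\ge0$. If $\Psi(y_1)=\Psi(y_2)$, this forces $M(\beta_1^*-\beta_2^*)=0$, and hence $y_1=y_2$.

Where the optimal support is $s$, $\Psi$ is the linear map $A'^{-1}(\mathbf I+MP_s)A$, with $P_s$ the padded inverse of $A_{ss}$. Its determinant is at least $\det A/\det A'\ge e^{-C}$. So $\Psi(y)$ has density at most $e^Cp^{\mathcal K_0}$, where $\mathcal K_0=A'^{-1}M[-R,R]^\ell$. By (C.1), $|\mathcal K_0|\le C\sqrt\lambda$. This proves the first claim.

For the second, let $\beta'=\beta'(y')$ minimize $\Phi_u$. Since $F(\beta')\ge F(\beta^*)$,

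$$\theta D_\theta\le\theta\|z\|^2-\|u-M^{1/2}\beta'\|^2.$$

With $\varphi_\theta$ the $N(0,\theta\mathbf I)$ density, it follows that

$$Ee^{D_\theta/2}\le\iint p(y)\,\varphi_\theta\big(u-M^{1/2}\beta'(y')\big)\,dy\,du.$$

For fixed $u$, change variables from $y$ to $y'$, at a cost of $\det A'/\det A$. Then, for fixed $y'$, put $v=u-M^{1/2}\beta'(y')$. In these variables,

$$y=y'+A^{-1}M(y'-\beta')-A^{-1}M^{1/2}v.$$

By (C.2), the integral is at most $e^C\int p^{\mathcal K_1}$, where $\mathcal K_1=A^{-1}M[-R,R]^\ell$. Again $|\mathcal K_1|\le C\sqrt\lambda$. $\square$

**Step 4: parameters.** Put $h=\lambda+\log d$. Define accuracies by $\varepsilon_d=1/(32Gd^2)$ and $\varepsilon_{\ell/2}=\varepsilon_\ell/(22d)$. At length $\ell$, use the temperatures $\theta_t=2^{L-t+1}\varepsilon_{\ell/2}$.

Choose $L=\lceil C_1h^2\rceil$ so large that $\theta_1\ge\|M\|dR^2$ at every level. Let $\kappa=C_2h^2\ge1$, with $C_2$ fixed in Step 6. Set

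$$V=1000L\kappa,\qquad N_0=\lceil200Le^{LV^2}\rceil.$$

The number of operations is at most $(2LN_0)^{\log_2d}d^{O(1)}\le e^{Ch^{11}}$.

Call an input on a block of length $\ell$ *good* if the procedure minimizes $F$ to within $\varepsilon_\ell$ with probability at least $1-e^{-100L}$. Every input of length one is good.

**Step 5: one run.** Fix $y$. A run draws $u_t\sim N(M^{1/2}\beta_{t-1},\theta_t\mathbf I)$ and applies the two subroutines to $\Phi_{u_t}$. We compare it with a *reference run*. This uses the same subroutines but takes $u_t=M^{1/2}\beta^*+\sqrt{\theta_t}z_t$, with independent standard normal $z_t$. The likelihood ratio of the actual run to the reference run is

$$\prod_{t=1}^L\exp\{z_t^Tm_t-\|m_t\|^2/2\},\qquad m_t=M^{1/2}(\beta_{t-1}-\beta^*)/\sqrt{\theta_t}.\tag{C.3}$$

We claim that $y$ is good if the following hold for every $t$:

(a) in the reference run, both inputs at step $t$ are good with probability at least $1-1/(100L)$;

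(b) $E_zD_{2\theta_t}(y,z)\le\kappa$.

Suppose both subroutines reach their accuracy at step $t$. Then $\beta_t$ minimizes $\Phi_{u_t}$ to within $2\varepsilon_{\ell/2}\le\theta_t$. Put $w=M^{1/2}(\beta_t-\beta^*)/\sqrt{\theta_t}$. The function $z\mapsto\{\Phi_u(\beta^*)-\Phi_u(\beta_t)\}/\theta_t$ is affine with gradient $2w$, and its value at $z_t$ is at least $-1$. Therefore

$$D_{\theta_t}(y,z_t+z')\ge\max(0,\,2w^Tz'-1).$$

Averaging over a standard normal $z'$ gives

$$\|w\|\le X_t:=2+2E_{z'}D_{\theta_t}(y,z_t+z').$$

Since $D_\theta(y,\sqrt2z)=2D_{2\theta}(y,z)$, condition (b) gives $EX_t\le6\kappa$.

By (a), Markov's inequality and Chebyshev's inequality, the following events hold together with reference probability at least $1/2$:

* all subroutines reach their accuracy;
* $X_t\le600L\kappa$ for all $t$;
* $z_t^Tm_t\ge-10\sqrt L\,\|m_t\|$ for all $t$;
* $\|z_L\|^2\le10d$.

On their intersection, $\|m_1\|\le1$ and $\|m_{t+1}\|\le\sqrt2X_t\le V$. So (C.3) is at least $e^{-LV^2}$. Also,

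$$F(\beta_L)\le\Phi_{u_L}(\beta_L)\le F(\beta^*)+\theta_L(\|z_L\|^2+1)\le F(\beta^*)+\varepsilon_\ell.$$

An actual run thus succeeds with probability at least $e^{-LV^2}/2$. The choice of $N_0$ proves the claim.

**Step 6: induction.** Put $k_\ell=C\sqrt\lambda\log_2(d/\ell)$, with the constant of Lemma 2. Let $\pi_\ell$ be the supremum, over blocks of length $\ell$ and $k_\ell$-regular inputs, of the probability that the input is not good.

By Lemma 2, each reference input to a subroutine is $k_{\ell/2}$-regular. Markov's inequality shows that (a) fails for some $t$ with probability at most $200L^2\pi_{\ell/2}$. Jensen's inequality and Lemma 2 show that (b) fails for some $t$ with probability at most $Le^{k_1-\kappa/2}$. Since $\pi_1=0$,

$$\pi_d\le(201L^2)^{\log_2d}\,Le^{k_1-\kappa/2}\le\frac1{4d}$$

when $C_2$ is large. With probability at least $1-1/(2d)$, the output is therefore within $\varepsilon_d$ of the minimum. By (B.3), its support is the exact minimizer with probability at least $1-1/d$. $\square$

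### Appendix D: Proof of Theorem 2

The class of matrices grows as $\alpha$ decreases, so assume $1<\alpha<3/2$. We may also assume $\lambda\ge C_0\log d$ for any fixed $C_0$. Indeed, appending independent coordinates until the dimension is $d^{\lceil C_0\rceil}$ enforces this, and the criterion separates over the two groups of coordinates.

**Step 1: construction.** Let $\mathcal A$ be the adjacency matrix of a cubic graph on $N$ vertices. Give each vertex a block of $\ell=2^L$ coordinates, where $L$ is the least integer with $\ell^{3/2-\alpha}\ge N^2$. Put $d=N\ell$.

For distinct $i,j$ in one block, let $W_{ij}=\eta2^{-\alpha h}$, where $2^h$ is the length of the smallest dyadic interval containing both. All other entries of $W$ are zero. Choose $\eta=\eta(\alpha)\le1$ so that the common row sum $w$ is at most $1/4$. Define

$$\Lambda_0=\mathbf I-W,\qquad E=d^{-\alpha}\mathcal A\otimes\mathbf 1\mathbf 1^T,\qquad \Lambda=\Lambda_0+E.$$

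Put $\vartheta=\ell d^{-\alpha}$ and $\vartheta'=\vartheta/(1-w)$. Since $\|E\|=3\vartheta\to0$, a change of units turns $\Lambda$ into $\Lambda/2$, which satisfies Assumption 1 with $K=4$. Choose $\delta$ so that

$$\Lambda\delta=\mu\mathbf 1,\qquad \mu^2=(\lambda-1)(1-w)(1+3\vartheta').$$

Then $\Lambda y=\mu\mathbf 1+\zeta$ with $\zeta\sim N(0,\Lambda)$. The Frobenius norm of $E$ is $\vartheta\sqrt{3N}\to0$. So we may take $\zeta\sim N(0,\Lambda_0)$ at a cost of $o(1)$ in total variation.

Let $P_s$ be the padded inverse of $(\Lambda_0)_{ss}$. Define

$$Z(s)=2\mu\mathbf 1^TP_s\zeta+\zeta^TP_s\zeta-|s|,\qquad \kappa(s)=\sum_{i\in s,\,j\notin s}W_{ij}.$$

Both functions are additive over blocks.

**Step 2: coarse graining.** Let $s_h$ be the union of the dyadic intervals of length $2^h$ in which $s$ has a strict majority. Then $s_0=s$, and $\bar s=s_L$ is a union of blocks.

Let $n_h$ count the intervals of length $2^h$ whose halves are classified differently by $s_{h-1}$. We obtain $s_h$ from $s_{h-1}$ by switching $n_h$ intervals of length $2^{h-1}$. Each counted interval contains at least $4^{h-2}$ pairs, one point in each half, that are separated by $s$. Hence $\sum_hn_h2^{(2-\alpha)h}\le C\kappa(s)$. In particular,

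$$\nu_h:=\sum_{g\ge h}n_g\le C\kappa(s)2^{-(2-\alpha)h},\qquad |s\triangle\bar s|\le C\ell^{\alpha-1}\kappa(s).\tag{D.1}$$

**Step 3: the noise.** Let $s\subseteq s'$ with $|s'\setminus s|=D$. The matrix $\Lambda_0^{1/2}(P_{s'}-P_s)\Lambda_0^{1/2}$ is an orthogonal projection of rank $D$. So $Z(s')-Z(s)$ is a centered $\chi^2_D$ variable plus a centered normal variable of variance $4\mu^2\mathbf 1^T(P_{s'}-P_s)\mathbf 1$.

Adding one index $j$ to $s$ increases $\mathbf 1^TP_s\mathbf 1$ by $(P_{s\cup j}\mathbf 1)_j^2/(P_{s\cup j})_{jj}\le16/9$. The normal variance is therefore at most $C\lambda D$. Passing through the union, any two sets that differ in at most $D$ indices satisfy

$$\Pr\big\{|Z(s)-Z(s')|>C(\sqrt{\lambda Dx}+x)\big\}\le8e^{-x}.$$

Now consider sets $s$ inside a single block. If $\nu_h=\nu\ge1$, both $s_{h-1}$ and $s_h$ arise from the empty or full block by at most $\nu$ switches. There are at most $d^{C\nu}$ such pairs, and the members of each differ in at most $\nu2^h$ indices. Take $x$ to be a large multiple of $\nu\log d$, and apply a union bound over all pairs, $h$ and $\nu$. With probability $1-o(1)$,

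$$|Z(s_{h-1})-Z(s_h)|\le C\nu_h2^{h/2}\sqrt{\lambda\log d}$$

for all such $s$ and all $h$. By (D.1), summing over $h$ produces the series $\sum_h2^{(\alpha-3/2)h}$, which converges. Summing also over blocks and taking $C_0$ large gives

$$|Z(s)-Z(\bar s)|\le\lambda\kappa(s)/2\quad\text{for every }s.\tag{D.2}$$

Additivity and the choice of $\ell$ also give

$$\max_s|Z(\bar s)|=O_P(N\sqrt{\lambda\ell})=o_P(\lambda\vartheta d).\tag{D.3}$$

**Step 4: the criterion.** Put $v=P_s\mathbf 1$, and expand $\Lambda_{ss}^{-1}$ to first order in $E$. On the event $\|\zeta\|^2\le2d$, uniformly in $s$,

$$\mathrm{EBIC}_s-y^T\Lambda y=(\lambda-1)|s|-\mu^2\mathbf 1^Tv+\mu^2v^TEv-Z(s)+O(\vartheta^2\lambda d+\vartheta\sqrt\lambda\,d).$$

For $i\in s$, let $c_i=\sum_{j\notin s}W_{ij}$. Then $\mathbf 1_s-(1-w)v=P_sc$. The Neumann series shows that this vector is nonnegative and has sum $\chi(s)\ge\kappa(s)$. Also, $\chi(s)=0$ for unions of blocks.

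Replace $(1-w)v$ by $\mathbf 1_{\bar s}$ in the term involving $E$, and replace $|s|$ by $|\bar s|$ in terms of order $\vartheta$. By (D.1), the error is $O\{\lambda\vartheta(\chi+|s\triangle\bar s|)\}=o(\lambda)\chi$.

A set of $a$ vertices spanning $e$ edges of a cubic graph has cut size $3a-2e$. We obtain

$$\mathrm{EBIC}_s-y^T\Lambda y=(\lambda-1)\big\{(1+o(1))\chi(s)-\vartheta'\ell\operatorname{cut}(\bar s)\big\}-Z(s)+o(\lambda\vartheta d).$$

By (D.2)–(D.3), this is at least $-(\lambda-1)\vartheta'\ell\{\operatorname{cut}(\bar s)+o(N)\}$. Equality holds, up to the same error, for unions of blocks. So for any minimizer $s$, the cut defined by $\bar s$ is within $o(N)$ of the maximum. The maximum is at least $3N/4$. $\square$

### Appendix E: Proof of Theorem 3

**Step 1: correctness.** Let $Y_k=\{j\le k:|y_j|\le G\sqrt\lambda\}$. By (A.4), every optimal $I$ lies in $Y_d$.

For $I\cup\{j,k\}\subseteq Y_d$, (A.2) bounds the relevant adjusted variables by $B=G^2\sqrt\lambda$. Consider the increment $(e_k^I)^2/\Sigma^I_{kk}$ in (A.1). Adding $j$ to $I$ changes its numerator by at most $2B^2\gamma_{jk}$. It changes the reciprocal of its denominator by at most $(\Sigma_{jk}^I)^2/(\Sigma_{jj}^I\Sigma_{kk}^I)\le\gamma_{jk}$. The increment therefore changes by at most

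$$3G^4\lambda\gamma_{jk}=\tau_{j,k-1}-\tau_{jk}.$$

Telescoping over $I\triangle I'$ shows that domination at step $k-1$ persists at step $k$ whenever both sets make the same decision about $k$. Thus every undominated subset of $Y_k$ extends an undominated subset of $Y_{k-1}$.

Relation (2) is transitive by the triangle inequality. Hence every dominated set is dominated by an undominated one. By induction, the list after step $k$ consists exactly of the $\tau_{\cdot k}$-stable subsets of $Y_k$. The final list therefore contains every minimizer.

**Step 2: the list size.** Fix $k$, and let $\mathcal N_k$ be the size of this list. Use Appendix B with $Y_0=\{1,\dots,k\}$ and $\tau_j=\tau_{jk}$. Put $\tau'_j=\tau_j+4G^2\sqrt\lambda\,b_j$, and let $P'$ and $b'$ correspond to $\tau'$. By (B.1), $\omega(\tau')\le C\omega(\tau)$.

Condition on $y_0$, and fix $Y\subseteq Y_0$. Let $p$ be the density of $y_Y$ multiplied by the indicator of the cube $[-G\sqrt\lambda,G\sqrt\lambda]^Y$.

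Take $y$ in this cube and $u=t\circ\sigma$. The point $y+\Sigma u/2$ has sup norm at most $2G\sqrt\lambda$. At that point, by (A.1)–(A.2), switching the membership of $j$ changes $e_i^I$ by at most $2G^2\sqrt\lambda\,\gamma_{ij}$. So (A.3) shows that a set which is $\tau$-stable at $y$ is $\tau'$-stable at $y+\Sigma u$. Two applications of Lemma 1 give

$$\int N_\tau^2\,p\le2^{|P|}\int N_{\tau'}\,p^b\le2^{|P|+|P'|}\int p^{b+b'}.$$

Write $\pi_j=\Pr(|y_j|\le G\sqrt\lambda\mid y_0)$. By (B.2), the last integral is at most $\prod_{j\in Y}(\pi_j+b_j+b'_j)$. Multiply by $\prod_{j\in Y_0\setminus Y}(1-\pi_j)$ and sum over $Y$:

$$E\mathcal N_k^2\le2^{|P|+|P'|}\prod_{j\le k}(1+b_j+b_j')\le e^{C\omega(\tau)}.$$

**Step 3: cost.** In case (i),

$$\omega(\tau)\le\sum_{h\ge1}\min(1,C\sqrt\lambda\,h^{1-\alpha})\le C\lambda^{1/(2\alpha-2)}.$$

Extending a set costs $O(d^2)$ by a Cholesky update, and comparing two sets costs $O(d)$. This proves (i).

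In case (ii), geometric decay gives $\omega(\tau)\le C\log(2\lambda)$. A banded Cholesky update takes $O(1)$ operations. Since $\tau_{jk}$ is proportional to $\rho^{k-j}$, the sum in (2) can be updated in $O(1)$ operations per pair. Store the sets by back pointers. Step $k$ then costs $O(\mathcal N_{k-1}^2)$, which proves (ii). $\square$

### Appendix F: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By rescaling $y$, take $\lambda=1$. Consider a Subset Sum instance with integers $w_1,\dots,w_N$ and target $W$, and put $w_{N+1}=-2W$. Use $N+1$ main coordinates with data $(1,\dots,1,\tfrac12)$, and $2N+2$ auxiliary coordinates with data zero.

Give the auxiliary coordinates covariance $R^{-1}$, where $R_{gh}=2^{-|g-h|}$. This covariance is tridiagonal, with spectrum in $[1/3,3]$. Main coordinate $i$ is correlated only with auxiliary coordinates $2i-1$ and $2i$. Its covariances $a_i,c_i$ with them are defined by

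$$a_i/2+c_i=\epsilon w_i4^{-i},\qquad 2a_i+c_i=\epsilon w_i4^i.$$

If $U$ is this cross-covariance matrix, then $(U^TRU)_{ij}=\epsilon^2w_iw_j$ for $i\ne j$. Give main coordinate $i$ the variance $1-\epsilon^2w_i^2+(U^TRU)_{ii}$. The conditional covariance of the main coordinates given the auxiliary ones is then $\mathbf I-\epsilon^2ww^T$. Placing each main coordinate between its two auxiliary coordinates gives bandwidth two.

Choose a rational $\epsilon>0$ of polynomial bit length, so small that the spectrum lies in $[1/4,4]$ and every criterion value is within $1/4$ of its value at $\epsilon=0$. At $\epsilon=0$, sets $I$ containing all auxiliary coordinates and main coordinate $N+1$ have value $N+1/4$. All other sets have value at least $N+1$. So the optimum is of the first kind. If $J$ is its set of main coordinates, its value is

$$N+\frac14+\frac{\epsilon^2\big(\sum_{i\in J,\,i\le N}w_i-W\big)^2}{1-\epsilon^2\|w_J\|^2}.$$

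Minimizing this value decides Subset Sum.

To realize $\Sigma$ as a multistage covariance, append an independent coordinate if $d$ is odd. Factor $\Sigma-\mathbf I/8=LDL^T$, where $L$ is unit lower block bidiagonal with $2\times2$ blocks and $D$ is block diagonal. Take $C_k=\mathbf I$, $A_k=-L_{k,k-1}$, $\operatorname{Cov}(v_k)=D_k$ and $\operatorname{Cov}(w_k)=\mathbf I/8$. The spectral bounds on $\Sigma$ bound all of these matrices. $\square$

**Proof of Proposition 2.** Let $\Lambda_0$ have off-diagonal entries $-c$, where $1-2c=1/(9B^2)$. Both criteria separate over blocks.

With probability tending to one, $(y-\delta)^T\Lambda_0(y-\delta)<\lambda$ in every block. The true support then has value below $2\lambda$. Supports of size two or more have value at least $2\lambda$. The remaining supports have residual sum of squares at least $\lambda(B\sqrt3/2-1)^2>2\lambda$. This proves the first assertion.

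Suppose the adaptive LASSO has support $\{1\}$ in a block, and put $g=\Lambda_0(y-\beta)$ there. Its optimality conditions give $|g_1|\le\|y\|_1$ and $|g_j|\le|g_1|\,|y_1/y_j|^r$ for $j=2,3$. Since $g_2-g_3=(1+c)(y_2-y_3)$,

$$|y_2-y_3|\le2\|y\|_1\left(\frac{|y_1|}{\min(|y_2|,|y_3|)}\right)^r.$$

For large $d$, this inequality fails on the event

$$|y_1|\le d^{-1/8},\qquad y_2+B\sqrt\lambda\in[0,1],\qquad y_3+B\sqrt\lambda\in[2,3].$$

On this event $y-\delta=-B\sqrt\lambda\,\mathbf 1+O(1)$, so the density is $d^{-1/2+o(1)}$. The event thus has probability $d^{-5/8+o(1)}$. With probability tending to one, it occurs in at least one of the $d/3$ independent blocks. $\square$

## References

Aizenman, M., and Wehr, J. (1990), "Rounding Effects of Quenched Randomness on First-Order Phase Transitions," *Communications in Mathematical Physics*, 130, 489–528.

Alimonti, P., and Kann, V. (2000), "Some APX-Completeness Results for Cubic Graphs," *Theoretical Computer Science*, 237, 123–134.

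Beier, R., and Vöcking, B. (2004), "Random Knapsack in Expected Polynomial Time," *Journal of Computer and System Sciences*, 69, 306–329.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2024), "A Parametric Approach for Solving Convex Quadratic Optimization with Indicators over Trees," preprint.

Bhathena, A., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2026), "Solving Convex Quadratic Optimization with Indicators over Structured Graphs," preprint.

Bienstock, D., and Chen, T. (2024), "Solving Convex QPs with Structured Sparsity under Indicator Conditions," preprint.

Cassandro, M., Orlandi, E., and Picco, P. (2009), "Phase Transition in the 1d Random Field Ising Model with Long Range Interaction," *Communications in Mathematical Physics*, 288, 731–744.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025), "Sparse Linear Regression Is Easy on Random Supports," arXiv:2511.06211.

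Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection with Large Model Spaces," *Biometrika*, 95, 759–771.

Das, A., and Kempe, D. (2008), "Algorithms for Subset Selection in Linear Regression," *Proceedings of STOC*, 45–54.

Demko, S., Moss, W. F., and Smith, P. W. (1984), "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

Dyson, F. J. (1969), "Existence of a Phase-Transition in a One-Dimensional Ising Ferromagnet," *Communications in Mathematical Physics*, 12, 91–107.

Eldan, R. (2018), "Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations," *Geometric and Functional Analysis*, 28, 1548–1596.

Fisher, D. S., Fröhlich, J., and Spencer, T. (1984), "The Ising Model in a Random Magnetic Field," *Journal of Statistical Physics*, 34, 863–870.

Foster, D., Karloff, H., and Thaler, J. (2015), "Variable Selection Is Hard," *Proceedings of COLT*; arXiv:1412.4832.

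Gómez, A., Han, S., and Lozano, L. (2024), "Real-Time Solution of Quadratic Optimization Problems with Banded Matrices and Indicator Variables," preprint.

Imry, Y., and Ma, S.-K. (1975), "Random-Field Instability of the Ordered State of Continuous Symmetry," *Physical Review Letters*, 35, 1399–1401.

Jaffard, S. (1990), "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Annales de l'Institut Henri Poincaré C*, 7, 461–476.

Jin, J., and Shi, J. (1999), "State Space Modeling of Sheet Metal Assembly for Dimensional Control," *Journal of Manufacturing Science and Engineering*, 121, 756–762.

Lee, Y. T., Shen, R., and Tian, K. (2021), "Structured Logconcave Sampling with a Restricted Gaussian Oracle," *Proceedings of COLT*.

Liu, P., Fattahi, S., Gómez, A., and Küçükyavuz, S. (2023), "A Graph-Based Decomposition Method for Convex Quadratic Optimization with Indicators," *Mathematical Programming*, 200, 669–701.

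Mason, R. L., Tracy, N. D., and Young, J. C. (1995), "Decomposition of $T^2$ for Multivariate Control Chart Interpretation," *Journal of Quality Technology*, 27, 99–108.

McMullen, P. (1991), "Inequalities between Intrinsic Volumes," *Monatshefte für Mathematik*, 111, 47–53.

Natarajan, B. K. (1995), "Sparse Approximate Solutions to Linear Systems," *SIAM Journal on Computing*, 24, 227–234.

Nemhauser, G. L., and Ullmann, Z. (1969), "Discrete Dynamic Programming and Capital Allocation," *Management Science*, 15, 494–505.

Röglin, H., and Teng, S.-H. (2009), "Smoothed Analysis of Multiobjective Optimization," *Proceedings of FOCS*, 681–690.

Spielman, D. A., and Teng, S.-H. (2004), "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM*, 51, 385–463.

Sullivan, J. H., Stoumbos, Z. G., Mason, R. L., and Young, J. C. (2007), "Step-Down Analysis for Changes in the Covariance Matrix and Other Parameters," *Journal of Quality Technology*, 39, 66–84.

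Zhu, J., Wen, C., Zhu, J., Zhang, H., and Wang, X. (2020), "A Polynomial Algorithm for Best-Subset Selection Problem," *Proceedings of the National Academy of Sciences*, 117, 33117–33123.

Zou, C., Jiang, W., and Tsung, F. (2011), "A LASSO-Based Diagnostic Framework for Multivariate Statistical Process Control," *Technometrics*, 53, 297–309.
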